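# Certified Posterior Inference for Chain-Graph Logical Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical Credal Networks (LCNs) describe sets of distributions through probability bounds on propositional formulas and a Markov condition. A chain-graph LCN can be compiled into a credal network, but the error is uncontrolled once some sentence is not family-realizable. Junction-tree inference is exact, but requires the query and the evidence to share a cluster. In this paper, we ask whether the compilation can be made arbitrarily accurate while remaining tractable. We show that it can whenever no v-structure lies at or above a non-realizable sentence. At fixed treewidth this yields a fully polynomial approximation scheme for posterior bounds, with evidence anywhere in the graph and a witness that satisfies the LCN exactly. The scheme requires an inverse-polynomial lower bound on the probability of the evidence, or local probabilities known up to a polynomial factor. Given such a lower bound, it extends to graphs with arbitrary v-structures by relaxing independence alone. We also prove that one rare observation, or one v-structure, makes any nontrivial approximation NP-hard, and that under the Exponential Time Hypothesis the degree of the polynomial must be exponential in the treewidth.

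## 1 Introduction

Probabilistic logics let an expert state what is known without supplying a complete distribution. Such knowledge rarely fits into conditional probability tables. It may include the prevalence of a symptom, for example, along with its probability given a disease. Statements of the first kind tie together the parameters of many variables.

Logical Credal Networks (Marinescu et al., 2022) accept both kinds of statement. For LCNs structured as chain graphs, Anonymous (2027) recently proposed two approaches to inference. The first compiles the LCN into a credal network. It can be very loose unless the sentences are *family-realizable*, meaning that each constrains one row of one table. The second, Credal Junction Tree (CJT), optimizes over cluster marginals. Its exactness theorem assumes that one cluster contains the query and all the evidence (hypothesis H4). Neither approach therefore guarantees an accurate answer when a Markov chain has bounds on its marginals, is observed at one end, and is queried at the other.

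**Contribution.** We ask whether an LCN can be compiled into a *different* credal network that has any prescribed accuracy and still admits efficient inference. We construct such a network for *ancestrally moral* LCNs, a class that contains ordinary binary credal networks as well as directed trees with arbitrary sentences. The key step is a gluing lemma. If local marginals nearly agree relative to the shape of their own feasible sets, then they are close to an exactly feasible solution, however ill-conditioned the sentences are.

This gives Selector Variable Elimination (SVE), an approximation scheme that returns a member of the LCN together with a certified bound. We extend SVE beyond ancestrally moral LCNs under a weaker guarantee. We then prove lower bounds for its dependence on the evidence, the precision, the treewidth and the graph. All proofs are in the Appendix.

## 2 Background

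### 2.1 Logical Credal Networks

An LCN has $n$ binary atoms and finitely many sentences $\ell\le P(\varphi\mid\psi)\le u$ with rational bounds, where $\psi$ may be absent. A sentence is read as the linear constraint

$$\ell\,P(\psi)\le P(\varphi\wedge\psi)\le u\,P(\psi).$$

The *structure* of the LCN joins the atoms of each $\varphi$ by undirected edges and has arrows from the atoms of $\psi$ to those of $\varphi$. Opposite arrows merge into an undirected edge.

### 2.2 Chain Graphs and Factorization

We assume that the structure is a chain graph, with components $v=1,\dots,m$ in topological order. Family $v$ has child atoms $\mathrm{ch}_v$, parent atoms $\mathrm{pa}_v$, and scope $F_v=\mathrm{ch}_v\cup\mathrm{pa}_v$. We also assume that each atom of $\mathrm{ch}_v$ is adjacent to every other atom of $F_v$. This holds in every directed acyclic graph (DAG). A sentence *belongs* to the family whose child atoms contain those of $\varphi$, and it mentions only atoms in that family's scope.

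The set $\mathcal D_{\rm LCN}$ consists of the distributions

$$p=\prod_{v=1}^m T_v(\mathrm{ch}_v\mid \mathrm{pa}_v)\tag{1}$$

that satisfy all sentences, where the $T_v$ are conditional probability tables. For DAGs, (1) is equivalent to the local Markov condition of LCNs. With larger components the two agree on positive distributions (Cozman, 2023), but may differ when zeros occur. We take (1) as the semantics. Our lower bounds use only DAGs, so they hold under either reading.

Given a literal $a$ and a conjunction of literals $e$, the task is to compute

$$\overline P(a\mid e)=\sup\{p(a\mid e):p\in\mathcal D_{\rm LCN},\ p(e)>0\}.$$

Lower probabilities follow from $\underline P(a\mid e)=1-\overline P(\neg a\mid e)$.

The *moral graph* makes every $F_v$ a clique. We are given a tree decomposition of it of width $w\ge1$. Throughout, $d=2^{w+1}$, and $N$ is the input length plus $d$. We write $q|_S$ for the marginal of $q$ on $S$. A *v-structure* in a DAG consists of two nonadjacent atoms and a common child.

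## 3 From LCNs to Selector Networks

### 3.1 Credal Networks

A credal network assigns a polytope of distributions to each row of each table of a DAG. Its *strong extension* is the convex hull of the joint distributions obtained by choosing the rows independently (Cozman, 2000). The compilation of Anonymous (2027) bounds each row using the sentences within its family's scope. Even perfect row bounds can leave a large error.

**Example 1.** Consider $B\leftarrow Y\rightarrow E$ with

$$P(Y)\ge\tfrac12,\qquad P(B\mid\neg Y)=P(E\mid\neg Y)=0,\qquad P(B)=P(E)=\tfrac12 .$$

If $P(Y)=x$, then $P(B\mid Y)=P(E\mid Y)=1/(2x)$. Hence $P(B\mid\neg E)=1-1/(2x)$ ranges over $[0,\frac12]$. The compiled network lets $P(Y)$, $P(B\mid Y)$ and $P(E\mid Y)$ vary independently in $[\frac12,1]$, and returns $[0,1]$.

Moreover, $(P(Y),P(B\wedge E))=(x,1/(4x))$ traces a strictly convex curve. The convex hull of $\mathcal D_{\rm LCN}$ is thus not a polytope. No finite credal network represents it exactly, even with hidden variables.

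One could place the marginals on a grid and enforce the sentences up to a tolerance. The tolerance, however, may have to be exponentially small.

**Example 2.** On $X_0\to\dots\to X_k$, let $P(X_{i+1}\mid X_i)=\frac34$, $P(X_{i+1}\mid\neg X_i)=\frac14$ and $P(X_k)=\frac12$. Since $P(X_k)-\frac12=2^{-k}(P(X_0)-\frac12)$, we have $P(X_0)=\frac12$. Relaxing the last sentence by $2^{-k-1}$ changes this answer to $[0,1]$.

### 3.2 Ancestrally Moral LCNs

Call a family $v$ *free* if two conditions hold. First, each sentence belonging to $v$ is family-realizable: its condition $\psi$ specifies exactly one configuration $\pi$ of $\mathrm{pa}_v$, which is the empty configuration when $v$ is a root. Second, for every $\pi$, the polytope $K_{v,\pi}$ of rows satisfying the sentences for $\pi$ is nonempty. Let $\mathcal A$ consist of the non-free families and their ancestors.

**Definition 1** (ancestrally moral)**.** *An LCN is* ancestrally moral *if the atoms of $\mathrm{pa}_v$ are pairwise adjacent for every $v\in\mathcal A$.*

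Families outside $\mathcal A$ are unrestricted. For the rest of this section the LCN is ancestrally moral.

For $v\in\mathcal A$ with parents, let $u(v)$ be the last family whose child atoms meet $\mathrm{pa}_v$. Any other atom of $\mathrm{pa}_v$ is earlier and adjacent to an atom of $\mathrm{ch}_{u(v)}$, so $\mathrm{pa}_v\subseteq F_{u(v)}$. The links $u(v)\to v$ form a forest on $\mathcal A$.

Let $Q$ be the polytope of tuples $q=(q_v)_{v\in\mathcal A}$ such that each $q_v$ is a distribution on $F_v$ satisfying the sentences of $v$, and on every link

$$q_v|_{\mathrm{pa}_v}=q_{u(v)}|_{\mathrm{pa}_v}.\tag{2}$$

This is the linear part of the CJT program, restricted to $\mathcal A$. Put $p_q=\prod_{v\in\mathcal A}q_v(\mathrm{ch}_v\mid\mathrm{pa}_v)$.

**Lemma 1** (representation)**.** *For $q\in Q$, the distribution $p_q$ has marginals $q_v$. The members of $\mathcal D_{\rm LCN}$ are exactly the distributions $p_q\prod_{v\notin\mathcal A}T_v$ with $q\in Q$ and $T_v(\cdot\mid\pi)\in K_{v,\pi}$.*

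Consistency can therefore be tested by linear programming, and we assume it. The remaining difficulty is that $p_q(a\mid e)$ is a nonconvex function of many marginals.

### 3.3 Cells and Gluing

Let $Q_v=\{q_v:q\in Q\}$. We measure distance in $Q_v$ relative to its own shape.

**Definition 2** (closeness)**.** *Points $r,r'\in Q_v$ are* $\theta$-close *if $r-r'\in\theta\,(Q_v-Q_v)$.*

The set $Q_v-Q_v$ is convex and symmetric, so closeness is symmetric, monotone in $\theta$, and obeys the triangle inequality. Fix $\eta$ with $1/\eta$ a positive integer.

**Lemma 2** (covering)**.** *In time $(N/\eta)^{O(d)}$, one can write $Q_v$ as a union of at most $(4d/\eta)^d$ nonempty polytopes, called* cells, *such that any two points of a cell are $\eta$-close.*

Cells $c_v$ and $c_{u(v)}$ are *compatible* if some $q\in Q$ has $q_v\in c_v$ and $q_{u(v)}\in c_{u(v)}$. This is a linear feasibility test. A *labelling* chooses a cell for every $v\in\mathcal A$ so that linked cells are compatible. A labelling need not contain any point of $Q$, since different links may have different witnesses. It is nevertheless always near one.

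**Lemma 3** (gluing)**.** *Given a labelling $c$, one can compute in polynomial time a point $q^*\in Q$ such that each $q_v^*$ is $2m\eta$-close to every point of $c_v$.*

### 3.4 The Selector Network

The *selector network* has a node for each $\mathrm{ch}_v$ and a hidden *selector* $S_v$ for each $v\in\mathcal A$. The values of $S_v$ are the cells of $Q_v$.

- The only parent of $S_v$ is $S_{u(v)}$. Its credal set consists of all distributions on the cells compatible with the parent's value. A root selector is unrestricted.
- For $v\in\mathcal A$, the parents of $\mathrm{ch}_v$ are $\mathrm{pa}_v$ and $S_v$. In row $(\pi,c_v)$, the probability of each state $x$ lies between the minimum and maximum of $r(x\mid\pi)$ over $r\in c_v$ with $r(\pi)>0$. If no such $r$ exists, the row is unrestricted.
- For $v\notin\mathcal A$, the rows are the sets $K_{v,\pi}$.

The row bounds are linear-fractional programs, so the network is built in time $(N/\eta)^{O(d)}$. Let $\mathcal D_\eta$ be the marginal of its strong extension on the atoms.

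A *product* is a distribution (1) whose rows lie in the sets specified by one labelling. It is a *vertex product* if all its rows are vertices of these sets. Extreme selector rows are point masses, so $\mathcal D_\eta$ is the convex hull of the vertex products. By multilinearity, it contains every product.

Define the *imprecision ratio*

$$\kappa=\max_{v\in\mathcal A,\ x}\ \frac{\max_{q\in Q}q_v(x)}{\min_{q\in Q}q_v(x)}\in[1,\infty].$$

Here $x$ ranges over the states of $F_v$ for which the numerator is positive, and $\kappa=1$ if $\mathcal A=\varnothing$. The ratio is computable by linear programming. It can be small even when the probabilities themselves are tiny.

**Theorem 1** (accuracy)**.** *Every member of $\mathcal D_{\rm LCN}$ is a product, so $\mathcal D_{\rm LCN}\subseteq\mathcal D_\eta$. Conversely, every product $\hat p$ has a* repair *$p^*\in\mathcal D_{\rm LCN}$ whose total variation distance from $\hat p$ is at most $2m^2d\eta$. If $\kappa<\infty$, then also*

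$$\exp(-4m^2\kappa\eta)\,p^*\le\hat p\le\exp(4m^2\kappa\eta)\,p^*$$

*at every truth assignment. For rational $\hat p$, the repair is computable in polynomial time from the tables and the labelling.*

A single network, built without knowing the query or the evidence, thus gives outer bounds on all event probabilities with error at most $2m^2d\eta$.

## 4 Certified LCN Inference at Fixed Treewidth

Selectors have polynomially many values, so the approximation scheme of Mauá et al. (2012) for bounded domains does not apply directly. However, selectors are deterministic in every vertex product. SVE therefore uses them to index lists of tables, while the tables themselves range only over atoms. It processes the decomposition from the leaves upward and keeps one table from each group with nearly equal entries. It then repairs the best surviving product.

**Theorem 2** (approximation scheme)**.** *Consider a consistent ancestrally moral LCN and $\varepsilon\in(0,1)$. Let $\lambda\ge1$ satisfy either $\underline P(e)\ge1/\lambda$ or $\kappa\le\lambda$. In time*

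$$(N\lambda/\varepsilon)^{O(w2^w)},$$

*SVE either reports correctly that $\overline P(e)=0$, or returns $p^*\in\mathcal D_{\rm LCN}$ such that*

$$p^*(a\mid e)\le\overline P(a\mid e)\le p^*(a\mid e)+\varepsilon .$$

Prior marginals have $\lambda=1$. The condition on $\kappa$ permits arbitrarily many observations and arbitrarily small $P(e)$. Neither condition requires a strictly feasible point.

Without ancestral morality, the sentences can still be kept exact if independence is slightly relaxed. The reason is that the violation of all the independence assertions together is measured by a single sum of local entropies.

**Theorem 3** (general structures)**.** *Consider any consistent LCN as in Section 2.2, with $\underline P(e)\ge1/\lambda$, and let $\varepsilon\in(0,1)$. In time $(N\lambda/\varepsilon)^{O(w2^w)}$, one can compute a distribution $p^*$ that satisfies every sentence exactly and*

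$$\mathrm{KL}\Big(p^*\,\Big\|\,\prod_v p^*(\mathrm{ch}_v\mid\mathrm{pa}_v)\Big)\le\varepsilon,\qquad \overline P(a\mid e)\le p^*(a\mid e)+\varepsilon .$$

## 5 Lower Bounds

All LCNs in this section are consistent. On a DAG without v-structures, take $\mathcal A$ to contain every family. A query lying in the same family as its evidence is then a linear-fractional program over $Q$, solvable in time polynomial in $N$. One observation outside that family changes the complexity.

**Theorem 4** (evidence and precision)**.** *For DAG-structured LCNs with no v-structure, $w\le4$, and one observed atom $e$, it is NP-hard*

*(a) to distinguish $\overline P(a\mid e)=1$ from $\overline P(a\mid e)\le2^{-n}$;*

*(b) to approximate $\overline P(a\mid e)$ within an error given in binary, even if $\underline P(e)\ge1/(4n)$.*

In (a), $P(e)$ is a fixed rational of polynomial length. Hence neither $\lambda$ nor $1/\varepsilon$ can be replaced by its logarithm in Theorem 2, unless P = NP. Part (a) also separates LCNs from binary credal networks, whose posterior bounds are approximable at fixed treewidth for any evidence.

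**Theorem 5** (treewidth)**.** *Assume the Exponential Time Hypothesis. For no computable $f$ can $\overline P(a\mid e)$ be approximated within $\varepsilon$ in time $f(w)(N/\varepsilon)^{o(2^w)}$. This holds for DAGs without v-structures and one observed atom with $P(e)=\frac12$.*

The exponent in Theorem 2 is therefore optimal up to a factor $O(w)$. Finally, its graphical condition cannot tolerate even one exception.

**Theorem 6** (one v-structure)**.** *For DAG-structured LCNs with exactly one v-structure and $w\le6$, it is NP-hard to distinguish $\overline P(a)=1$ from $\overline P(a)=0$.*

## 6 Related Work

Earlier LCN algorithms use global nonlinear optimization (Marinescu et al., 2022), message passing (Marinescu et al., 2023), or the two approaches of Anonymous (2027). To our knowledge, none has a polynomial-time error guarantee for non-realizable sentences with distributed evidence.

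Two approximation results are closest to ours. Mauá et al. (2012) give a fully polynomial scheme for credal networks of bounded treewidth and domain size, where different tables are chosen independently. This corresponds to $\mathcal A=\varnothing$ in Theorem 2, and our trimming step follows theirs. Bienstock & Muñoz (2018) approximate polynomial programs of bounded treewidth, but allow small constraint violations. Example 2 shows why that guarantee does not control the error of an LCN bound. Lemma 3 removes the violation for tree-structured linear constraints.

Auxiliary nodes that coordinate credal rows appear in Antonucci & Zaffalon (2008). Normalizing a polytope before subdividing it is used in quadratic programming by Vavasis (1992), and Lemma 2 uses the barycentric spanners of Awerbuch & Kleinberg (2008). Exact inference in credal trees is NP-hard (Mauá et al., 2014), so Theorem 4(b) adds only the restriction to one likely observation. Theorem 5 is related to the hardness of norm maximization in fixed dimension (Knauer et al., 2015). Theorem 6 adapts Matsui's (1996) idea of forcing many variables to be integral through one quadratic constraint.

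## 7 Conclusion

We showed that the gap between an ancestrally moral LCN and a credal network can be made arbitrarily small at polynomial cost for fixed treewidth. This gives certified posterior bounds without requiring the evidence to share a cluster with the query. The results are theoretical, and the worst-case selector domains are too large for direct use except at very small widths. Refining cells adaptively is a natural next step. It also remains open whether the factor $w$ in the exponent can be removed.

## A The LCN Set Versus the Selector Network

We repeatedly use the following inequality. For events $E\subseteq F$ with $p(F),p'(F)>0$,

$$p(F)\,|p(E\mid F)-p'(E\mid F)|\le|p(E)-p'(E)|+|p(F)-p'(F)|.\tag{3}$$

It holds because the left side is the absolute value of $p(E)-p'(E)+p'(E\mid F)\,(p'(F)-p(F))$.

### A.1 Proof of Lemma 1

Proceed in topological order. If $p_q$ has marginal $q_{u(v)}$, then by (2) its marginal on $\mathrm{pa}_v$ is $q_v|_{\mathrm{pa}_v}$. Its marginal on $F_v$ is therefore $q_v$. Roots are immediate. It follows that each distribution of the stated form satisfies all sentences.

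Conversely, let $p\in\mathcal D_{\rm LCN}$. Its marginals form a point $q\in Q$. Since $\mathcal A$ is ancestral, the marginal of $p$ on the atoms of $\mathcal A$ is $p_q$. For $v\notin\mathcal A$, every row with $p(\pi)>0$ lies in $K_{v,\pi}$. The other rows can be replaced by members of $K_{v,\pi}$ without changing $p$. ∎

### A.2 Proof of Lemma 2

By linear programming, find an affine basis $o,o+b_1,\dots,o+b_k$ of $Q_v$ consisting of projections of vertices of $Q$. Here $k<d$. Write points of $Q_v$ as $o+\sum_j\alpha_jb_j$.

Optimize each $\pm\alpha_j$ over $Q$. If a vertex has $|\alpha_j|>2$, replace $o+b_j$ by its projection and repeat. Each replacement more than doubles the volume spanned by the $b_j$. The squared volume is a nonzero Gram determinant of vectors of polynomial bit length, so it lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. The procedure therefore stops after polynomially many steps, with $\alpha\in[-2,2]^k$ throughout $Q_v$.

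Divide this cube into closed cubes of side $\eta/d$, and take their nonempty intersections with $Q_v$ as cells. Two points of a cell differ by $\sum_j\delta_jb_j$ with $\sum_j|\delta_j|\le\eta$. The convex set $Q_v-Q_v$ contains $0$ and every $\pm b_j$, so the points are $\eta$-close. ∎

### A.3 Proof of Lemma 3

Choose $r_v\in c_v$ for each $v$. For any tuple $z$ and any link $u(v)\to v$, define the linear *mismatch*

$$\mu_v(z)=z_v|_{\mathrm{pa}_v}-z_{u(v)}|_{\mathrm{pa}_v}.$$

Fix a link. By (2), marginalization maps $Q_v$ and $Q_{u(v)}$ onto the same convex set $R$ of distributions on $\mathrm{pa}_v$. Let $q\in Q$ witness the compatibility of the two cells. Then

$$\mu_v(r)=(r_v-q_v)|_{\mathrm{pa}_v}+(q_{u(v)}-r_{u(v)})|_{\mathrm{pa}_v}\in2\eta(R-R).$$

A linear program thus finds $g,h\in Q$ with $\mu_v(r)=2\eta\,(g_v-h_v)|_{\mathrm{pa}_v}$.

Let $z^v$ agree with $h$ on the subtree rooted at $v$, and with $g$ elsewhere. Each component of $z^v$ lies in the corresponding projection of $Q$. Its mismatch is $-\mu_v(r)/(2\eta)$ on the chosen link and zero on every other link.

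Let $k\le m-1$ be the number of links, and sum over them:

$$q^*=\frac{r+2\eta\sum_v z^v}{1+2k\eta}.$$

All mismatches cancel. Each $q_v^*$ is a convex combination of points of $Q_v$, so it satisfies the sentences of $v$. Hence $q^*\in Q$.

In this combination the $z$-terms have total weight at most $2k\eta$, so $q^*_v$ is $2k\eta$-close to $r_v$. It is therefore $(2k+1)\eta$-close to every point of $c_v$, and $2k+1\le2m$. ∎

### A.4 Proof of Theorem 1

*Inclusion.* Represent $p\in\mathcal D_{\rm LCN}$ as in Lemma 1, and choose cells $c_v\ni q_v$. The point $q$ witnesses their compatibility. Rows with positive parent probability satisfy the bounds of these cells. The other rows can be replaced by admissible ones without changing $p$.

*Repair.* Let $\hat p=\prod_vT_v$ have labelling $c$. Take $q^*$ from Lemma 3 and set $p^*=p_{q^*}\prod_{v\notin\mathcal A}T_v$. By Lemma 1, $p^*\in\mathcal D_{\rm LCN}$. Put $\gamma=2m\eta$. For $r\in c_v$ and any event $E$ on $F_v$, closeness gives

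$$|q_v^*(E)-r(E)|\le\gamma\max_{q\in Q}q_v(E).\tag{4}$$

*Additive bound.* For $v\in\mathcal A$ and $q_v^*(\pi)>0$, we claim that

$$q_v^*(\pi)\,|T_v(x\mid\pi)-q_v^*(x\mid\pi)|\le2\gamma .$$

By (3) and (4), this holds with $r(x\mid\pi)$ in place of $T_v(x\mid\pi)$ whenever $r\in c_v$ and $r(\pi)>0$. It therefore holds for every number between these values. If no such $r$ exists, (4) gives $q_v^*(\pi)\le\gamma$, and the claim again follows.

Now replace the tables of $\hat p$ by those of $p^*$ in topological order. When table $v\in\mathcal A$ is replaced, its parents already have marginal $q_v^*|_{\mathrm{pa}_v}$. The joint distribution thus moves by at most $\frac12\cdot d\cdot2\gamma$ in total variation. The total is at most $md\gamma=2m^2d\eta$.

*Multiplicative bound.* Summing over the states in $E$ gives $\max_Qq_v(E)\le\kappa\min_Qq_v(E)$. By (4), each of $q_v^*(E)$ and $r(E)$ is then at most $1+\gamma\kappa$ times the other. Whenever $q_v^*(\pi)>0$, the entries $T_v(x\mid\pi)$ and $q_v^*(x\mid\pi)$ are therefore within a factor $(1+\gamma\kappa)^2$.

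At assignments where $p^*>0$, multiplying gives a factor of at most $(1+\gamma\kappa)^{2m}\le\exp(4m^2\kappa\eta)$. Where $p^*=0$, consider its first vanishing table entry. The parent configuration of that entry has positive probability under $p^*$, so the corresponding entry of $\hat p$ also vanishes. ∎

## B Detailed Description of Selector Variable Elimination

### B.1 Algorithm

By duplicating bags, obtain a rooted binary decomposition with $t=O(n)$ bags in which each family is assigned to its own bag containing $F_v$. A bag *stores* $S_v$ if $v\in\mathcal A$ and the bag meets $\mathrm{ch}_v$.

Each bag stores at most $w+1$ selectors. The bags storing $S_v$ form a subtree, because $\mathrm{ch}_v$ is a clique. The bag assigned to $v\in\mathcal A$ stores $S_v$, and also $S_{u(v)}$ when $u(v)$ exists. After fixing the stored selectors, add the query atom to every bag.

Given $\rho>0$, process the bags from the leaves upward.

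1. Enumerate the values of the stored selectors, and one entry from each child's list that agrees with them on shared selectors.
2. If a family is assigned to the bag, check compatibility on its link, if it has one. Enumerate its tables with vertex rows, and multiply each by the indicator of the evidence on its child atoms.
3. Multiply the chosen tables and sum out the atoms absent from the current bag. Record the choices made.
4. Group the results by their stored selector values, their zero pattern, and the values $\lfloor\log_{1+\rho}y\rfloor$ of their nonzero entries $y$. Keep one result per group.

Consider any admissible choice of cells and vertex tables in a subtree with $s$ bags. The list at its top contains a choice with the same stored selectors whose table is entrywise within a factor $(1+\rho)^s$. This follows by induction: products multiply the children's error factors, sums preserve the bound, and step 4 contributes one more factor. Substituting a choice with the same stored selectors preserves compatibility with the rest of the tree.

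Every root entry thus records a vertex product. Conversely, every vertex product is matched by a root entry whose probabilities of $e$ and $a\wedge e$ are within a factor $(1+\rho)^t$ of its own.

### B.2 Complexity

A bag has at most $(4d/\eta)^{d(w+1)}$ selector assignments. A row polytope has $O(N)$ constraints in $2^{|\mathrm{ch}_v|}$ coordinates, so a family has $N^{O(d)}$ vertex tables for each cell.

Each computed entry is a sum of products drawn from one chosen table per family. It therefore has bit length $\mathrm{poly}(N,\log(1/\eta))$. Tables have at most $2d$ entries, so each selector assignment has $(\mathrm{poly}(N,\log(1/\eta))/\rho)^{2d}$ groups. The total time is $(N/(\eta\rho))^{O(wd)}$.

### B.3 Proof of Theorem 2

Take $1/\eta=\lceil8m^2d\lambda/\varepsilon\rceil$ and $1/\rho=\lceil4t/\varepsilon\rceil$. If no root entry gives $e$ positive probability, then no vertex product does. Hence $\overline P(e)=0$ by Theorem 1.

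Otherwise, select a root entry $\hat p$ with $\hat p(e)>0$ and largest posterior. Each member of $\mathcal D_{\rm LCN}$ is a mixture of vertex products. Its posterior is a weighted average of the posteriors of those products that give $e$ positive probability. Thus

$$\hat p(a\mid e)\ge(1+\rho)^{-2t}\,\overline P(a\mid e)\ge\overline P(a\mid e)-\varepsilon/2 .$$

Return the repair $p^*$ of $\hat p$. If $\underline P(e)\ge1/\lambda$, then (3) and Theorem 1 give

$$|p^*(a\mid e)-\hat p(a\mid e)|\le4m^2d\eta\lambda\le\varepsilon/2 .$$

If $\kappa\le\lambda$, then $p^*(e)>0$ and

$$p^*(a\mid e)\ge\exp(-8m^2\lambda\eta)\,\hat p(a\mid e)\ge\hat p(a\mid e)-\varepsilon/2 .$$

In both cases $p^*\in\mathcal D_{\rm LCN}$, which gives the remaining inequality. ∎

### B.4 Proof of Theorem 3

*Completing the graph.* Triangulate the moral graph with width $w$. Order the atoms so that the earlier neighbours $\Pi_i$ of each $X_i$ form a clique. Use the sets $C_i=\{X_i\}\cup\Pi_i$ as new families, all in $\mathcal A$. Each original $F_v$ lies in some $C_i$, and we impose its sentences there.

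The proofs in Appendix A use only that the constraints on each family in $\mathcal A$ are linear. They therefore apply to the resulting polytope $Q$, with $m=n$.

Every $p\in\mathcal D_{\rm LCN}$ equals $p_q$ for its marginals $q\in Q$. Indeed, $p$ is a product of functions on cliques. Summing out $X_n,X_{n-1},\dots$ preserves this property and shows that each $X_i$ depends on earlier atoms only through $\Pi_i$.

*Scoring the cells.* For $q\in Q$, the divergence of $p_q$ from its factorization over the original families is

$$\Delta(q)=\sum_v\big[H(F_v)-H(\mathrm{pa}_v)\big]-\sum_i\big[H(C_i)-H(\Pi_i)\big],$$

where $H$ is entropy under $p_q$. There are at most $4n$ terms, each determined by one $q_i$. Group them as $\Delta(q)=\sum_i\Delta_i(q_i)$.

Set $\xi=\varepsilon/(10n)$. Choose an inverse-polynomial $\eta$ such that

$$\gamma:=2n\eta\le(\xi/d)^2,\qquad\beta:=2n^2d\eta\le\varepsilon/(8\lambda).$$

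The function $f(s)=-s\ln s$ satisfies $|f(s)-f(s')|\le f(|s-s'|)\le\sqrt{|s-s'|}$ whenever $|s-s'|\le\frac12$. Each entropy therefore changes by at most $d\sqrt\gamma\le\xi$ between $\gamma$-close points.

Fix a rational point of polynomial length in each cell. Give the cell a *score*, a multiple of $\xi$ within $\xi$ of $\Delta_i$ at that point. The total score of a labelling $c$ is then within $5n\xi$ of $\Delta(q)$ if $q_i\in c_i$ for all $i$. The same holds when $q$ is the point given by Lemma 3.

*Elimination.* Run SVE with an inverse-polynomial $\rho$ such that $(1+\rho)^t\le1+\beta$. Use the sum of the scores of the processed families as an additional list index. This sum takes polynomially many values.

Repair every root entry of score at most $5n\xi$. Each repair satisfies all sentences and has $\Delta\le10n\xi=\varepsilon$. Evaluate the repairs by ordinary variable elimination. Among those giving $e$ positive probability, return one with the largest posterior.

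*Accuracy.* Let $p\in\mathcal D_{\rm LCN}$, and let $c$ be a labelling containing its marginals. Since $\Delta=0$ at $p$, the score of $c$ is at most $5n\xi$. Take a vertex product $p'$ with labelling $c$. All families are in $\mathcal A$, so $p$ and $p'$ have the same repair and are within $2\beta$ in total variation.

Some root entry with the same score matches $p'$ within $\beta$ on $e$ and on $a\wedge e$. Its repair matches $p$ within $4\beta<1/\lambda$ on both events. This repair therefore gives $e$ positive probability. By (3), its posterior is at least $p(a\mid e)-8\beta\lambda\ge p(a\mid e)-\varepsilon$. ∎

## C Proofs of the Lower Bounds

A *block chain* is a DAG whose atoms are divided into consecutive blocks. The parents of an atom are the earlier atoms of its own block and all atoms of the preceding block. Sentences with bounds $[0,1]$ create these arrows. A block chain has no v-structure, and its distributions are exactly the Markov chains on the blocks.

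**Lemma 4** (linear constraints)**.** *Let $C$ be a clique of a DAG-structured LCN. Any rational inequality $\sum_xc_xP(C=x)\le b$ can be imposed by adding one leaf. This creates no v-structure and leaves the treewidth at most $\max(w,|C|)$.*

*Proof.* Choose a rational $L>\max_x|c_x-b|$. Add a leaf $Z$ with $P(Z\mid C=x)=\frac12+(c_x-b)/(2L)$ for every $x$, and require $P(Z)\le\frac12$. The last sentence is equivalent to the inequality. The parents of $Z$ form a clique, which gives both graphical claims. ∎

An equality is imposed as two inequalities. Two of our reductions start from Subset Sum, with positive integers $b_1,\dots,b_k$ of sum $M$ and an integer target $b$, where $1\le b\le M$.

### C.1 Proof of Theorem 4

Take the block chain $e,Y_1,\dots,Y_k,a$, where $e$ and $a$ are atoms and each $Y_i$ has two atoms. Write $y_{i,j}=P(Y_i=j)$ for $j=0,1,2,3$. Let $\sigma=1/(8M)$ and $0<\tau\le1/(8k)$. By Lemma 4, impose

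$$P(e)=P(a)=\tau,\qquad y_{i,0},y_{i,1}\ge\tau,\qquad y_{i,0}+y_{i,1}=2\tau+\sigma b_i,$$

$$y_{1,2}=\tfrac14,\qquad y_{i+1,2}=y_{i,2}+y_{i,1}\ \ (i<k),\qquad y_{k,2}+y_{k,1}=\tfrac14+k\tau+\sigma b .$$

The treewidth is at most 4. Write $y_{i,1}=\tau+\sigma s_i$. The constraints on the $Y_i$ say exactly that $0\le s_i\le b_i$ and $\sum_is_i=b$. For any such $s$, we have $y_{i,2}\ge\frac14$ and

$$y_{i,0}+y_{i,1}+y_{i,2}\le\tfrac14+(k+1)\tau+\sigma M\le\tfrac58,$$

so $y_{i,3}\ge\frac38$. Independent blocks with $s_i=b_ib/M$ show that the LCN is consistent.

Suppose a subset sums to $b$. Choose $s_i\in\{0,b_i\}$ accordingly. Every block then has a state of probability exactly $\tau$, which for $e$ and $a$ is the true state. With probability $\tau$, put all blocks in these states. Otherwise, draw the blocks independently from their remaining states, in the prescribed proportions. Each block reveals which case occurred, so this is a Markov chain. It has $P(a\mid e)=1$.

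Suppose no subset sums to $b$. Then every feasible $s$ has an index $i$ with $\min(s_i,b_i-s_i)\ge1/k$. Otherwise, rounding each $s_i$ to its nearer endpoint would give a subset sum at distance less than 1 from $b$, and hence equal to $b$. All states of this $Y_i$ have probability at least $\tau+\sigma/k$. By the Markov property,

$$P(a\mid e)\le\max_jP(a\mid Y_i=j)\le\frac{\tau}{\tau+\sigma/k}.$$

The number $n$ of atoms does not depend on $\tau$. Taking $\tau=2^{-n}\sigma/k$ proves (a). Taking $\tau=1/(8k)\ge1/(4n)$ makes the bound $M/(M+1)$, which proves (b). ∎

### C.2 Proof of Theorem 5

Under the Exponential Time Hypothesis, $k$-Clique on $M$ vertices has no algorithm with running time $f(k)M^{o(k)}$ (Chen et al., 2006). By adding universal vertices and at most doubling $k$, we may assume that $k\ge2$ is a power of two. We may also assume $M\ge3$.

*The polytope.* Let $G$ be the polygon with vertices $(i/M,i^2/M^2)$ for $i=1,\dots,M$. A point $(x,z)\in G$ gives the first two moments of a random variable on $\{1/M,\dots,1\}$. Its variance is $V=z-x^2$. Define the affine functions

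$$L_i(x,z)=z-2ix/M+i^2/M^2=V+(x-i/M)^2 .$$

Let $\mathcal P\subseteq G^k$ be defined by

$$L_i(x_j,z_j)+L_{i'}(x_{j'},z_{j'})\ge1/M^2$$

for all $j\ne j'$ and all graph vertices $i,i'$ that are equal or nonadjacent. The polytope $\mathcal P$ is nonempty, because the uniform distribution on $\{1/M,1\}$ has variance at least $1/M^2$.

A $k$-clique gives a point of $\mathcal P$ with all variances zero. Suppose instead that no $k$-clique exists. Given a point of $\mathcal P$, choose $i_j$ with $i_j/M$ nearest to $x_j$. Then $(x_j-i_j/M)^2\le V_j$, so $L_{i_j}(x_j,z_j)\le2V_j$. Two of the chosen vertices are equal or nonadjacent. Hence $\sum_jV_j\ge1/(2M^2)$.

*The LCN.* Take the block chain $e,Y,a$, with $Y$ uniform on $4k$ states $(j,r)$, where $1\le j\le k$ and $1\le r\le4$. Require

$$\big(P(e\mid Y=(j,r))\big)_{r}=\big(x_j,\ 1-z_j,\ \tfrac12,\ \tfrac12-x_j+z_j\big),$$

$$\big(P(a\mid Y=(j,r))\big)_{r}=\big(x_j',\ \tfrac12,\ 1-z_j',\ 0\big)$$

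for points $(x,z),(x',z')\in\mathcal P$. These entries are probabilities, since $0\le x_j-z_j\le\frac14$. Because $Y$ is uniform, the requirements are linear constraints on the cliques $\{e\}\cup Y$ and $Y\cup\{a\}$. Lemma 4 gives a consistent LCN of size $\mathrm{poly}(k,M)$ with $2^w\le8k$.

Each vector in the first line sums to 2, so $P(e)=\frac12$. Independence of $a$ and $e$ given $Y$ yields

$$P(a\mid e)=\frac1{2k}\sum_j\Big(x_jx_j'+1-\frac{z_j+z_j'}2\Big)=\frac12-\frac1{4k}\sum_j\big(V_j+V_j'+(x_j-x_j')^2\big).$$

The upper posterior is $\frac12$ if a clique exists, and at most $\frac12-1/(4kM^2)$ otherwise. With $\varepsilon=1/(10kM^2)$, the excluded algorithm would decide $k$-Clique in time $f'(k)M^{o(k)}$ for a computable $f'$. ∎

### C.3 Proof of Theorem 6

Start with $U\to W\leftarrow V$. Specify the table of $W$ so that $W$ is equivalent to $U\wedge\neg V$, and add $P(W\mid U\oplus V)=\frac12$. This sentence says that $P(U)=P(V)$. The roots are independent, so

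$$P(U)-P(W)=P(U)^2,$$

and every value of $P(U)$ is possible.

Attach the block chain $\{U,W\},Y_{k+1},Y_k,\dots,Y_1$, where each $Y_i$ has three atoms. Add a query atom $a$ with parents $Y_{k+1}$. Let $t_i,x_i,y_i,z_i,s_i$ be eight times the probabilities of five designated states of $Y_i$, and restrict them to $[0,1]$. Every choice of five such values is realizable.

With $x_0=y_0=s_0=0$, impose for $1\le i\le k+1$

$$x_i=\frac{x_{i-1}+3t_i}4,\qquad y_i=\frac{y_{i-1}+6z_i+9t_i}{16},\qquad z_i\ge x_{i-1}+t_i-1 .$$

Also impose $s_i=s_{i-1}+b_it_i/M$ for $i\le k$, together with

$$s_k=t_{k+1}b/M,\qquad P(a)=t_{k+1},\qquad x_{k+1}=P(U),\qquad y_{k+1}=P(U)-P(W).$$

Every constraint is linear on a clique of at most six atoms. Lemma 4 gives an LCN with $w\le6$ whose only v-structure is $U\to W\leftarrow V$.

Since $z_i\ge\max(0,x_{i-1}+t_i-1)$, we have $z_i\ge t_i(x_{i-1}+t_i-1)$. Consequently,

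$$16(y_i-x_i^2)=(y_{i-1}-x_{i-1}^2)+6(z_i-x_{i-1}t_i)+9t_i(1-t_i)\ \ge\ (y_{i-1}-x_{i-1}^2)+3t_i(1-t_i).$$

We have $y_0=x_0^2$, and the v-structure forces $y_{k+1}=x_{k+1}^2$. Hence every $t_i$ is 0 or 1.

Conversely, every binary vector $t$ with $\sum_{i\le k}b_it_i=t_{k+1}b$ is feasible. Set $z_i=x_{i-1}t_i$, which gives $y_i=x_i^2$, and take the blocks and $a$ independent with the required marginals.

The zero vector shows that the LCN is consistent. Finally, $\overline P(a)=1$ if some subset sums to $b$, and $\overline P(a)=0$ otherwise. ∎
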